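# Eigenvalue optimization with small tangent programs: Nearly matching complexity bounds

Claude

*Autonomous unpublished manuscript*

We study the number of steps needed to minimize the maximum eigenvalue of an affine $m\times m$ matrix function when each step sees the derivative only through one $r\times r$ compression. This is the information behind the tangent programs of $\epsilon$-enlarged descent and of spectral bundle methods. The derivative has norm at most one, a minimizer lies in the unit ball, the number of variables is unrestricted, and arithmetic is not counted. We prove that every method, deterministic or randomized, needs at least a constant times

$$\min\left\{\frac1\epsilon+\frac1{r\epsilon^2},\ \frac{\sqrt m}{r\epsilon},\ \frac{m^2}{r^2}\right\}$$

steps to reach accuracy $\epsilon$ in the worst case. For $r\le\sqrt m$, a randomized method attains this bound up to a factor $O(\sqrt{\log m})$. The lower bound also applies to methods for bilinear matrix inequalities, which contain the affine case.

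**Keywords:** Eigenvalue optimization; Bilinear matrix inequality (BMI); Spectral bundle method; Oracle complexity; Random unitary matrix.

## 1 Introduction

Let $\mathcal A:\mathbb R^n\to\mathbb S^m$ be an affine operator, $\mathcal A(x)=A_0+\sum_{i=1}^n x_iA_i$. We are interested in the program

$$\text{minimize } f(x)=\lambda_1(\mathcal A(x)),\quad x\in\mathbb R^n. \tag{1}$$

Replacing $\mathcal A$ by a bilinear operator gives the eigenvalue form of the BMI feasibility problem.

Thevenet, Noll and Apkarian [18], building on [6, 16], solve large programs of this kind by steepest $\epsilon$-enlarged descent. They collect $r$ leading eigenvectors in a matrix $Q$ and compute a direction from a semidefinite program of order $r$, the *tangent program*. In the affine case its data are the compressions

$$Q^\top A_1Q,\ \dots,\ Q^\top A_nQ. \tag{2}$$

Their experiments keep $r\le25$ while $m$ reaches 1299, and they identify a large multiplicity of $\lambda_1$ as the main obstacle to their method.

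How much could be gained by a better choice of $Q$, by memory, or by better searches? We allow all of these, and randomization as well, and count the compressions (2) that remain necessary. With the normalization of Section 2 and $r\le\sqrt m$, the answer is the following, up to a factor $O(\sqrt{\log m})$.

| Accuracy | Number of steps |
|---|---|
| $\epsilon\ge m^{-1/2}$ | $1/\epsilon+1/(r\epsilon^2)$ |
| $rm^{-3/2}\le\epsilon\le m^{-1/2}$ | $\sqrt m/(r\epsilon)$ |
| $\epsilon\le rm^{-3/2}$ | $m^2/r^2$ |

In the last line, no method does essentially better than reading all the $A_i$ block by block.

The classical lower bound for subgradient methods [14] uses a maximum of $m$ affine functions and gives $\min\{\epsilon^{-2},m\}$. For $r=1$ we raise it to $\min\{\epsilon^{-2},\sqrt m/\epsilon,m^2\}$, against a stronger oracle. Diagonal examples cannot give this result. If the $A_i$ are diagonal, the single column $Q=(\sqrt{Z_{jj}})_j$ returns all the products $A_i\bullet Z$ for any given $Z\succeq0$, so that the smoothing method [15] runs with $r=1$.

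Several other lower bounds are related. The rate $1/\epsilon$ is optimal for bilinear saddle point problems in high dimension [17]. The rate $\sqrt m/\epsilon$ appears for sums of $m$ nonsmooth functions [21]. There the summands are fixed and are accessed one at a time, whereas our methods choose their own compressions and see whole matrices $\mathcal A(x)$. The closest work in technique is that of Dereziński, Epperly and Meyer [7], who bound the number of matrix-vector products needed for a linear system when transposed products are either unrestricted or absent. Like them, and in the spirit of [4], we use the fact that the unexplored part of a random matrix remains random. Our problem lies between their two cases, because the transpose is available on low rank arguments only. Queries of Kronecker form are studied in [13], for other problems and under a conditioning hypothesis on the queries. We need no such hypothesis. We know of no earlier lower bound for (1) which describes the joint dependence on $m$, $r$ and $\epsilon$.

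As to upper bounds, smoothing [15] needs $O((m/r)\sqrt{\log m}/\epsilon)$ compressions. Randomized variants appear in [2, 3], and the one in [2] uses $O(\max\{\sqrt m/\epsilon,\epsilon^{-2}\})$ eigenvectors. Rates for the spectral bundle method [11] are given in [9]. Our matching upper bound is an adaptation of known acceleration and variance reduction techniques [1, 5, 12]. The main contribution is the lower bound.

The paper is organized as follows. Section 2 defines the class of methods and states the main theorem. Section 3 proves a lower bound for computing the resolvent of a random unitary operator. Section 4 transfers it to (1) and adds a bound for deterministic methods. Section 5 gives the matching algorithm.

### Notation

We write $X\bullet Y=\operatorname{Tr}(XY)$ on $\mathbb S^m$. The euclidean norm is $\|\cdot\|$. The Frobenius, spectral and trace norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_1$. The linear part of $\mathcal A$ is $\mathcal A'$, with adjoint $\mathcal A'^\star Z=(A_i\bullet Z)_i$. Complex scalar products are linear in the second argument, and $P_E$ is the orthogonal projector onto $E$. The letters $c,C$ denote positive absolute constants which may change from line to line.

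## 2 Methods with small tangent programs

### 2.1 *The information model*

**Definition 2.1** A *method of order $r$* is given $n$ and $m$ and proceeds in steps. Each step has two parts.

1. *Evaluation.* The method chooses $x\in\mathbb R^n$ and receives the matrix $\mathcal A(x)$.
2. *Tangent query.* It chooses $Q\in\mathbb R^{m\times r}$ and receives (2). This reveals the vectors $\mathcal A'^\star(QYQ^\top)$, $Y\in\mathbb S^r$.

At any time, the method may also evaluate $\mathcal A$ free of charge on the linear span of the earlier evaluation points and revealed vectors. After a prescribed number of steps it returns a point $\hat x$. All choices are measurable functions of the earlier answers and of a random seed.

The definition covers the descent method of [18], started at the origin, with at most $r$ selected eigenvalues and with a given bound in place of $\|\mathcal A'^\star\|$. Indeed, one query supplies the tangent programs for all eigenvalue gaps up to position $r$. The search direction is a revealed vector, so the line search is free. Spectral bundle methods with $r$ columns are covered too, with any aggregation rule. A call to a subgradient oracle is a step of order one.

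We consider operators, in any number of variables, for which $f$ attains its minimum over $\mathbb R^n$ in the unit ball. They form the class $\mathcal C_F$ if $\|\mathcal A'd\|_F\le\|d\|$ for all $d$, and the larger class $\mathcal C_{\rm sp}$ if $\|\mathcal A'd\|_{\rm sp}\le\|d\|$ for all $d$. The first normalization bounds the quantity $\|\mathcal A'^\star\|$ used in [18]. Other radii and bounds reduce to these by scaling.

A method is *$\epsilon$-accurate* on a class if, for each operator in it,

$$\Pr\{f(\hat x)\le\min f+\epsilon\}\ge 3/4 .$$

Let $N_F(m,r,\epsilon)$ and $N_{\rm sp}(m,r,\epsilon)$ be the least numbers of steps of $\epsilon$-accurate methods of order $r$ on the two classes.

### 2.2 *The main result*

Put

$$\Phi(m,r,\epsilon)=\min\left\{\frac1\epsilon+\frac1{r\epsilon^2},\ \frac{\sqrt m}{r\epsilon},\ \frac{m^2}{r^2}\right\}.$$

**THEOREM 2.2** *Let $m\ge2$, $1\le r\le m$ and $0<\epsilon\le1/2$. Then*

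$$N_{\rm sp}(m,r,\epsilon)\ge N_F(m,r,\epsilon)\ge c\,\Phi(m,r,\epsilon).$$

*If $r\le\sqrt m$, then also*

$$N_{\rm sp}(m,r,\epsilon)\le C\sqrt{\log m}\;\Phi(m,r,\epsilon).$$

For $\epsilon\ge1/m$, the theorem determines how large the tangent program has to be for the rate $1/\epsilon$. Up to logarithmic factors, order $\min\{1/\epsilon,\sqrt m\}$ is necessary and sufficient.

An affine operator is bilinear, and all its local minima are global. The lower bound therefore holds for BMI methods of order $r$ as well, even if they only aim at approximating a locally optimal value.

## 3 The resolvent of a random unitary operator

### 3.1 *Procedures with restricted questions*

Let $H$ be a complex Hilbert space of dimension $D$, and fix a unit vector $b\in H$. For $T>1$ put $\zeta=(1-1/T)^{1/2}$. Let $U$ be Haar distributed on the unitary group of $H$. The task in this section is to approximate

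$$h=(I-\zeta U)^{-1}b=\sum_{j\ge0}\zeta^jU^jb .$$

**Definition 3.1** A *$(K,J,\nu)$-procedure* is a deterministic adaptive algorithm which asks at most $K$ questions and returns $z\in H$. A *forward* question $v$ has answer $Uv$, and a *backward* question $v$ has answer $U^*v$. The questions are grouped into at most $J$ consecutive rounds. At the start of each round, the procedure names a polynomial map $\psi:\mathbb R^\nu\to H$ of degree at most two. The complex span of the forward questions of that round must lie in the range of $\psi$.

Questions may be adaptive within a round, and backward questions are unrestricted. Throughout this section we assume

$$1\le J\le c_0T,\qquad \max\{T,K,\nu\}\le c_0D, \tag{3}$$

where $c_0$ is a sufficiently small absolute constant. In particular $D\ge c_0^{-2}$. We will show that such a procedure cannot approximate $h$. The idea is that $\|h\|^2$ is close to $T$, while a round adds only a constant, on average, to the squared norm of the best estimate of $h$.

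We discard questions whose answers follow by linearity from earlier ones. After $t$ questions, $U$ is known on a $t$-dimensional subspace $E_t$. Put $F_t=UE_t$ and $V_t=UP_{E_t}$. The next question gives

$$V_{t+1}=V_t+g_tq_t^*,\qquad q_t\in E_t^\perp,\quad g_t=Uq_t\in F_t^\perp,\quad \|q_t\|=1 .$$

For a forward question $v$, the vector $q_t$ is the normalized projection of $v$ onto $E_t^\perp$. For a backward question, $g_t$ is the normalized projection of $v$ onto $F_t^\perp$. We keep $V_t$ constant once the procedure has ended.

Let $\mathcal F_t$ be generated by the first $t$ answers. Given $\mathcal F_t$, the operator $U-V_t$ is Haar distributed among the unitary maps $E_t^\perp\to F_t^\perp$. This follows by induction from the invariance of Haar measure (compare [7, Theorem 3.1]). So for a forward question $g_t$ is uniform on the unit sphere of $F_t^\perp$, and for a backward question $q_t$ is uniform on the unit sphere of $E_t^\perp$. These spaces have dimension $D-t\ge D/2$.

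We use three estimates for a uniform unit vector $\omega$ in complex dimension $d\ge9$. For every linear map $B$, every vector $v$, and every $u$ with $\|u\|\le1$,

$$\mathbb E\|B\omega\|^4\le\frac{2\|B\|_F^4}{d^2},\qquad \mathbb E\,(1-|\langle u,\omega\rangle|)^{-4}\le32,\qquad \mathbb E\,e^{\operatorname{Re}\langle v,\omega\rangle}\le e^{\|v\|^2/(4d)}. \tag{4}$$

The first and third are standard moment bounds. The second holds because $|\omega_1|^2$ has density $(d-1)(1-y)^{d-2}$ on $[0,1]$ and $1-\sqrt y\ge(1-y)/2$.

### 3.2 *Three martingales*

Define

$$R_t=(I-\zeta V_t)^{-1},\qquad G_t=R_t+R_t^*-I,\qquad h_t=R_tb,\qquad w_t=P_{E_t^\perp}h_t .$$

**LEMMA 3.2** *1) We have $R_t=\mathbb E[(I-\zeta U)^{-1}\mid\mathcal F_t]$. In particular, $h_t=\mathbb E[h\mid\mathcal F_t]$.*

*2) The processes $\langle b,G_tb\rangle$ and $\operatorname{Tr}G_t$ are nonnegative martingales starting at $1$ and $D$, and*

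$$\|w_t\|^2\le\langle b,G_tb\rangle,\qquad \|R_tP_{F_t^\perp}\|_F^2\le\operatorname{Tr}G_t .$$

*3) For $g\in F_t^\perp$ we have $\|P_{E_t^\perp}R_tg\|\le\|g\|$ and $\|R_tg\|^2\le T\|g\|^2$.*

*Proof* 1) Given $\mathcal F_t$, the law of $W=U-V_t$ is invariant under multiplication by $e^{i\alpha}$. The average of $(V_t+e^{i\alpha}W)^j$ over $\alpha$ is $V_t^j$. Now sum the Neumann series.

2) Since $V_t^*V_t=P_{E_t}$ and $V_tV_t^*=P_{F_t}$, direct multiplication gives

$$G_t=R_t^*\big(P_{E_t^\perp}+T^{-1}P_{E_t}\big)R_t=R_t\big(P_{F_t^\perp}+T^{-1}P_{F_t}\big)R_t^* . \tag{5}$$

This proves positivity and both inequalities. The martingale property follows from 1).

3) Here $V_t^*g=0$, so $R_t^*g=g$ and $\langle g,G_tg\rangle=\|g\|^2$. Apply the first form in (5). □

Fix $\Lambda=800$. Let $\tau\le K$ be the first time at which the procedure has ended, or $\langle b,G_tb\rangle>\Lambda$, or $\operatorname{Tr}G_t>\Lambda D$. The maximal inequality for nonnegative martingales gives

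$$\Pr\{h_\tau\ne h_K\}\le2/\Lambda. \tag{6}$$

By the Sherman–Morrison formula,

$$h_{t+1}-h_t=\varphi_ta_tR_tg_t, \tag{7}$$

where

$$a_t=\langle q_t,h_t\rangle=\langle q_t,w_t\rangle,\qquad \theta_t=\langle q_t,R_tg_t\rangle,\qquad \varphi_t=\frac{\zeta}{1-\zeta\theta_t}.$$

Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, and let $t<\tau$. Then $|a_t|^2\le\|w_t\|^2\le\Lambda$. By Lemma 3.2 3), for either kind of question, $\theta_t$ is up to conjugation the scalar product of the new uniform vector with a known vector of norm at most one. So (4) gives

$$\mathbb E_t|\varphi_t|^4\le32,\qquad \mathbb E_t|\theta_t|^4\le C/D^2. \tag{8}$$

For a forward question, $a_t$ is known in advance, and $\mathbb E_t\|R_tg_t\|^4\le C$ by (4) and Lemma 3.2 2). For a backward question, $\mathbb E_t|a_t|^4\le C/D^2$ and $\|R_tg_t\|^2\le T$. By Cauchy–Schwarz, $\mathbb E_t\|h_{t+1}-h_t\|^2$ is at most $C|a_t|^2$ in the first case and $CT/D$ in the second. Martingale increments are orthogonal, hence

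$$\mathbb E\|h_\tau\|^2\le1+C\,\mathbb E\sum_{t<\tau}|a_t|^2+CTK/D. \tag{9}$$

### 3.3 *Progress in one round*

The vectors $q_t$ are normalized projections of the questions, and the projections may be arbitrarily small before normalization. We therefore need a covering estimate which is insensitive to scale. Estimates of this type are familiar in real algebraic geometry [22]. The short proof below combines the sampling argument of Dudley [10] with Warren's theorem [19]. That theorem states that $l\ge\nu$ real polynomials of degree at most two in $\nu$ variables take at most $(8el/\nu)^\nu$ sign vectors with no zero entry.

**LEMMA 3.3** *Let $\psi$ be a polynomial map of degree at most two from $\mathbb R^\nu$ into a euclidean space. The set $\{\psi(y)/\|\psi(y)\|:\psi(y)\ne0\}$ contains a $1/24$-net with at most $e^{C\nu}$ points.*

*Proof* Take $M\ge2$ points of the set at mutual distances greater than $1/24$. A Gaussian linear form has opposite signs at two given points with probability at least $1/(24\pi)$. Put $l=\max\{\nu,\lceil48\pi\log M\rceil\}$. By the union bound, there are $l$ linear forms which give the $M$ points distinct sign vectors with no zero entry.

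Compose these forms with $\psi$. Warren's theorem gives $M\le(8el/\nu)^\nu$. So $u=(\log M)/\nu$ satisfies $e^u\le8e(1+48\pi u)$, and $u\le C$. A maximal separated subset is the required net. □

The next lemma is the central step.

**LEMMA 3.4** *Fix a round, and let $S=\sum|a_t|^2$, where the sum is over the indices $t<\tau$ of that round. Then $\mathbb E S\le C$.*

*Proof* Let the indices be $t_0\le t<t_1$. These are stopping times. If there are no such indices then $S=0$, so we may assume $t_0<\tau$. Put

$$M=\sum_{t_0\le t<t_1}\varphi_ta_tP_{E_{t+1}^\perp}R_tg_t,\qquad \mathcal L=\operatorname{span}\{q_t:t_0\le t<t_1\}.$$

The vector $q_t$ lies in $E_{j+1}^\perp$ for $j<t$ and in $E_{j+1}$ for $j\ge t$. So (7) gives $a_t=\langle q_t,w_{t_0}+M\rangle$. The $q_t$ are orthonormal, hence

$$\sqrt S=\|P_{\mathcal L}(w_{t_0}+M)\|. \tag{10}$$

We will show that $M$ has size about $\sqrt S$ at most, and that only a small part of it lies in $\mathcal L$. Split $M=M^0+M^1$, where

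$$M^0=\sum_{\substack{t_0\le t<t_1\\ t\ \rm forward}}\zeta a_tP_{E_{t+1}^\perp}R_tg_t .$$

*1) The remainder.* Since $\varphi_t-\zeta=\zeta\theta_t\varphi_t$, a forward term of $M^1$ has norm at most $|\theta_t\varphi_ta_t|$. A backward term has norm at most $|\varphi_ta_t|$. By (8) and the estimates following it, each term has conditional second moment at most $C/D$.

Each term also has conditional mean zero. To see this, multiply the new uniform vector by $e^{i\alpha}$. This preserves its law and leaves $E_{t+1}$ unchanged. The term becomes a power series without constant term, in $e^{i\alpha}$ for a forward question and in $e^{-i\alpha}$ for a backward one. Consequently

$$\mathbb E\|M^1\|^2\le CK/D\le C. \tag{11}$$

*2) A net containing the directions of $\mathcal L$.* We may generate the answers from independent standard Gaussian vectors $\gamma_t,\gamma_t'\in H$, $0\le t<K$. For a backward question, $q_t$ is the normalized projection of $\gamma_t$ onto $E_t^\perp$. For a forward question, $g_t$ is the normalized projection of $\gamma_t'$ onto $F_t^\perp$.

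Let $\mathcal G_t$ be generated by *all* the $\gamma_j$ and by $\gamma_0',\dots,\gamma_{t-1}'$. For a forward question, $g_t$ is still uniform given $\mathcal G_t$.

The space $E_{t_1}$ is spanned by $E_{t_0}$, some forward questions of the round, and some of the $\gamma_j$. Thus

$$\mathcal L\subset P_{E_{t_0}^\perp}\big(\operatorname{range}\psi+\operatorname{span}\{\gamma_0,\dots,\gamma_{K-1}\}\big).$$

Given $\mathcal G_{t_0}$, the right hand side is the range of a fixed polynomial map of degree at most two in $\nu+2K\le3c_0D$ real variables. We condition on $\mathcal G_{t_0}$. For small $c_0$, Lemma 3.3 gives a fixed set $\mathcal N$ of at most $e^{D/64}$ unit vectors such that each unit vector of $\mathcal L$ is within $1/24$ of $\mathcal N$.

*3) The main term.* Fix a unit vector $v$. By Lemma 3.2 3), a term of $\operatorname{Re}\langle v,M^0\rangle$ has the form $\operatorname{Re}\langle v_t,g_t\rangle$, where $v_t\in F_t^\perp$ is $\mathcal G_t$-measurable and $\|v_t\|\le|a_t|$. The third estimate in (4), applied successively, gives for every $\lambda>0$

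$$\mathbb E\Big[\exp\Big(\lambda\operatorname{Re}\langle v,M^0\rangle-\frac{\lambda^2S}{2D}\Big)\ \Big|\ \mathcal G_{t_0}\Big]\le1 .$$

For $u,j>0$, the choice $\lambda=uD/\sqrt j$ yields

$$\Pr\{\operatorname{Re}\langle v,M^0\rangle>u\sqrt j,\ S\le j\mid\mathcal G_{t_0}\}\le e^{-u^2D/2}.$$

We apply this with $u=1/4$ to all $v\in\mathcal N$. We also apply it with $u=3$ to a $1/2$-net of the unit sphere of $H$, which has at most $5^{2D}$ points. Since $S\le\Lambda K$, it suffices to consider integers $1\le j\le\Lambda K+1$.

Outside an event of probability at most $2(\Lambda K+1)e^{-D/64}$, we obtain for $j=\lfloor S\rfloor+1$

$$\max_{v\in\mathcal N}\operatorname{Re}\langle v,M^0\rangle\le\tfrac14\sqrt j,\qquad \|M^0\|\le6\sqrt j .$$

Therefore $\|P_{\mathcal L}M^0\|\le(\tfrac14+\tfrac6{24})\sqrt j\le\tfrac12(\sqrt S+1)$. Substituting in (10) gives

$$\sqrt S\le2\sqrt\Lambda+2\|M^1\|+1 .$$

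The exceptional event contributes at most $2\Lambda K(\Lambda K+1)e^{-D/64}\le C$ to $\mathbb ES$. The claim now follows from (11). □

We can now prove the lower bound for the resolvent.

**THEOREM 3.5** *There is an absolute constant $c_0>0$ such that, under (3), the output $z$ of every $(K,J,\nu)$-procedure satisfies*

$$\Pr\big\{\|h\|\le2\sqrt T\ \text{ and }\ \|z-h\|>\sqrt T/20\big\}\ge0.27 .$$

*Proof* As in (5), we have $\|h\|^2/T=2\operatorname{Re}\langle b,h\rangle-1$. Hence $\mathbb E\|h\|^2=T$.

The variables $\langle b,U^jb\rangle$, $j\ge1$, are centered and orthogonal by phase invariance. By conjugation invariance and the identity $\mathbb E|\operatorname{Tr}U^j|^2=\min\{j,D\}$ (see [8]),

$$\mathbb E|\langle b,U^jb\rangle|^2=\frac{D+\min\{j,D\}}{D(D+1)}\le\frac2D .$$

It follows that $\mathbb E(\|h\|^2/T-1)^2\le8T/D\le8c_0$. For small $c_0$ we get

$$\Pr\{0.9\sqrt T\le\|h\|\le2\sqrt T\}\ge0.95. \tag{12}$$

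By (9) and Lemma 3.4, $\mathbb E\|h_\tau\|^2\le C(J+TK/D)\le Cc_0T$. This is at most $T/400$ for small $c_0$. Using (6), Cauchy–Schwarz and $\mathbb E\|h_K\|^2\le\mathbb E\|h\|^2=T$, we find

$$\mathbb E\|h_K\|\le\sqrt T/20+\sqrt{2T/\Lambda}=\sqrt T/10 .$$

Let $v=z/\|z\|$, or $v=b$ if $z=0$, and put $Y=\operatorname{Re}\langle v,h\rangle/\sqrt T$. Since $v$ is $\mathcal F_K$-measurable, $\mathbb EY\le1/10$. Also $\mathbb EY^2\le1$. So

$$\Pr\{Y\ge0.8\}\le\mathbb E(Y+1)^2/1.8^2\le0.68 .$$

On the event in (12), the inequality $\|z-h\|\le\sqrt T/20$ implies $\operatorname{Re}\langle v,h\rangle\ge\|h\|-2\|z-h\|\ge0.8\sqrt T$. The probability in the statement is therefore at least $0.95-0.68$. □

## 4 Lower bounds for the eigenvalue program

### 4.1 *A family of hard operators*

Let $s,p$ be positive integers with $s+2p\le m$. Take $H=\mathbb C^{s\times p}$ with the Frobenius scalar product, so that $D=sp$, and identify $H$ with $\mathbb R^n$, $n=2D$. With $\beta=1/(2\sqrt T)$, put

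$$X(x)=(U^*-\zeta I)x-\beta b,\qquad \tilde X(x)=[\operatorname{Re}X(x),\ \operatorname{Im}X(x)]\in\mathbb R^{s\times2p},$$

$$\mathcal A(x)=\frac13\begin{bmatrix}0&\tilde X(x)&0\\ \tilde X(x)^\top&0&0\\0&0&0\end{bmatrix}\in\mathbb S^m. \tag{13}$$

The last block row and column only fill up the size. We have $\|\mathcal A'd\|_F\le\frac{2\sqrt2}3\|d\|\le\|d\|$. The function $f=\frac13\|\tilde X\|_{\rm sp}$ vanishes exactly at $x^*=\beta Uh$. As $\tilde X$ has rank at most $s$ and $1-\zeta\ge1/(2T)$,

$$f(x)\ge\frac{\|X(x)\|}{3\sqrt s}\ge\frac{\|x-x^*\|}{6T\sqrt s}.$$

With an output $\hat x$ we associate $z=b+\zeta\hat x/\beta$. Since $h=b+\zeta x^*/\beta$, the event of Theorem 3.5 implies

$$\mathcal A\in\mathcal C_F,\qquad \|\hat x-x^*\|>\frac1{40},\qquad f(\hat x)-\min f>\frac1{240\,T\sqrt s}. \tag{14}$$

Next we simulate a method of order $r$, with its seed fixed, by questions to $U$. An evaluation at $x$ costs one backward question.

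Consider a tangent query $Q$. Let $u_j\in\mathbb R^s$ and $v_j',v_j''\in\mathbb R^p$ be the first three blocks of column $j$, and put $Z_{jl}=u_j(v_l'+iv_l'')^\top$. Entry $(j,l)$ of $Q^\top(\mathcal A'd)Q$ equals

$$\tfrac13\operatorname{Re}\big\langle(U-\zeta I)(Z_{jl}+Z_{lj}),\,d\big\rangle .$$

The complex span $\mathcal W$ of the $Z_{jl}$ has dimension at most $r\min\{r,s\}$. We ask a forward and a backward question for each vector in a basis of $\mathcal W$. The forward answers determine (2), and the revealed vectors lie in $(U-\zeta I)\mathcal W$. Since

$$(U^*-\zeta I)(U-\zeta I)Z=(1+\zeta^2)Z-\zeta UZ-\zeta U^*Z,$$

all free evaluations can be answered without further questions. So $k$ steps cost at most

$$K=3kr\min\{r,s\} \tag{15}$$

questions.

**PROPOSITION 4.1** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let a method of order $r$ with $k\ge1$ steps be $\epsilon$-accurate on $\mathcal C_F$.*

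*1) If $p\le m/3$ is a positive integer and $kr^2\le c_1p^2$, then $\epsilon\ge\dfrac{c_1}{\sqrt p\,(1+kr/p)}$.*

*2) If $kr\le c_1m$, then $\epsilon\ge c_1/k$.*

*Proof* Suppose the simulation is a $(K,J,\nu)$-procedure satisfying (3) for each seed. Then (14) holds with probability at least $0.27$ over $U$ and the seed. An $\epsilon$-accurate method fails on operators in $\mathcal C_F$ with probability at most $1/4$. Hence $\epsilon\ge1/(240T\sqrt s)$. It remains to choose the parameters.

1) Take $s=p$. We have $r\le\sqrt{c_1}\,p$, so for small $c_1$ the integer $\ell=\lfloor c_0p/(4r)\rfloor$ is positive and at least $c_0p/(8r)$. Let each round consist of $\ell$ consecutive steps.

The forward questions of a round have all their columns in the complex span of at most $\ell r$ vectors $u_j$. Every linear combination of them therefore has rank at most $\ell r$. So we may take $\psi(Y_1,Y_2)=Y_1Y_2$ on $\mathbb C^{p\times\ell r}\times\mathbb C^{\ell r\times p}$, with $\nu=4p\ell r\le c_0D$. Put

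$$J=\lceil k/\ell\rceil,\qquad T=\frac1{c_0}\Big(1+\frac{8kr}{c_0p}\Big).$$

Then $J\le c_0T$. Since $p\ge c_1^{-1/2}$ and $kr/p\le c_1p$, we have $T\le c_0p^2$ for small $c_1$. By (15), $K\le3c_1p^2\le c_0p^2$. Thus (3) holds, and the claim follows.

2) Take $s=1$ and $D=p=\lfloor(m-1)/2\rfloor$. Since $m\ge1/c_1$, we have $D\ge m/4$. Start a new round at each tangent query, and let $\psi$ be a linear parametrization of $\mathcal W$. Then $\nu=2r$, $J=k+1$ and $K=3kr$. With $T=(k+1)/c_0$, condition (3) holds for small $c_1$. □

*Proof of the lower bound in Theorem 2.2.* Let an $\epsilon$-accurate method on $\mathcal C_F$ use $k$ steps. The two operators $\operatorname{diag}(\pm x,-1,\dots,-1)$, $x\in\mathbb R$, agree at $0$ and have no common $\epsilon$-optimal point. So $k\ge1$. This settles the case $m=2$, where $\Phi\le4$. Let $m\ge3$ and put $a=\lceil1/c_1\rceil$.

Suppose first that $akr\le m/3$. Part 1) of Proposition 4.1 applies with $p=akr$ and gives $k\ge c/(r\epsilon^2)$. Part 2) gives $k\ge c/\epsilon$. So $k$ is at least a constant times the first term of $\Phi$.

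Suppose now that $akr>m/3$, and take $p=\lfloor m/3\rfloor\ge m/5$. If $kr^2>c_1p^2$, then $k\ge cm^2/r^2$. Otherwise part 1) applies. Since $1+kr/p\le(a+1)kr/p$, it gives $k\ge c\sqrt m/(r\epsilon)$. □

### 4.2 *Deterministic methods*

The methods of [11, 18] are deterministic. On $\mathcal C_{\rm sp}$ this has a further cost. The proof is a block version of the resisting oracle of [14].

**PROPOSITION 4.2** *Let $kr+2\le m$. For every deterministic method of order $r$ with $k$ steps, there is $\mathcal A\in\mathcal C_{\rm sp}$ with $f(\hat x)-\min f\ge(k+1)^{-1/2}$.*

*Proof* Take $n=2k+2$, let $e_m$ be the last coordinate vector, and put

$$\mathcal A(x)=\sum_{j=1}^{k+1}(u_j^\top x)P_j-(k+1)^{-1/2}e_me_m^\top .$$

Here the $u_j$ are orthonormal, and the $P_j$ are nonzero, mutually orthogonal projectors with sum $I-e_me_m^\top$. We choose them as the method runs.

When step $j$ queries $x_j$ and $Q_j$, choose $u_j$ orthogonal to $x_1,\dots,x_j$ and $u_1,\dots,u_{j-1}$. Choose $P_j$ of rank $r$ so that the range of $Q_j$ lies in that of $e_me_m^\top+P_1+\dots+P_j$. No answer, including those to free evaluations, depends on later choices.

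At the end, take $u_{k+1}$ orthogonal to $\hat x$ and to all $x_j,u_j$, $j\le k$, and let $P_{k+1}$ be the remaining projector. Then $f(\hat x)\ge0$. The minimum value $-(k+1)^{-1/2}$ is attained at the unit vector $-(k+1)^{-1/2}\sum_ju_j$. □

Thus, for $m\ge r/\epsilon^2+2$, deterministic methods need at least $\epsilon^{-2}-1$ steps on $\mathcal C_{\rm sp}$. Up to a constant, this is the cost of the subgradient method, for which $r=1$.

## 5 A matching algorithm

Throughout this section, $\mathcal A\in\mathcal C_{\rm sp}$ and $r\le\sqrt m$.

### 5.1 *Sampling the tangent program*

Following Nesterov [15], put $\mu=\epsilon/(2\log m)$, $L=1/\mu$, and

$$F(x)=\mu\log\operatorname{Tr}e^{\mathcal A(x)/\mu},\qquad Z(x)=\frac{e^{\mathcal A(x)/\mu}}{\operatorname{Tr}e^{\mathcal A(x)/\mu}} .$$

The function $F$ is convex and satisfies $f\le F\le f+\epsilon/2$. Its gradient $\nabla F(x)=\mathcal A'^\star Z(x)$ has norm at most one and is $L$-Lipschitz.

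The quantum Pinsker inequality [20] states that $\operatorname{Tr}Z(\log Z-\log Z')\ge\frac12\|Z-Z'\|_1^2$ for positive definite $Z,Z'$ of trace one. Since $\mu\log Z(x)=\mathcal A(x)-F(x)I$, it gives

$$D_F(w,x):=F(w)-F(x)-\nabla F(x)^\top(w-x)\ge\frac1{2L}\|Z(x)-Z(w)\|_1^2. \tag{16}$$

Let $Y=\sum_i\kappa_iv_iv_i^\top$ be the spectral decomposition of a known matrix. Draw $r$ indices independently, with probabilities proportional to $|\kappa_i|$. Let $g(Y)$ be the mean of the corresponding vectors $\|Y\|_1\operatorname{sign}(\kappa_i)\mathcal A'^\star(v_iv_i^\top)$, and put $g(0)=0$. One tangent query supplies $g(Y)$. As $\|\mathcal A'^\star(vv^\top)\|\le1$ for unit vectors $v$,

$$\mathbb E\,g(Y)=\mathcal A'^\star Y,\qquad \mathbb E\|g(Y)-\mathcal A'^\star Y\|^2\le\|Y\|_1^2/r. \tag{17}$$

An exact gradient costs $\ell=\lceil m/r\rceil$ steps.

We use two versions of one scheme. The *plain* version is accelerated stochastic approximation, as in [12]. The *anchored* version uses the coupling of Allen-Zhu [1] and a matrix form of the sampling from differences in [5].

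> **One stage, with parameters $\alpha,\eta,K$**
>
> 1. Start at $y_0=z_0$ in the unit ball. Put $\sigma=0$ (plain) or $\sigma=1/(2r)$ (anchored). Divide the indices $j=0,\dots,K-1$ into consecutive blocks of length $\ell$, the last one possibly shorter.
> 2. In the first block let $w_j=y_0$. In each later block let $w_j$ be the mean of the $y_i$ of the preceding block. In the anchored version, compute $\nabla F(w_j)$ once per block.
> 3. Put $x_j=\alpha z_j+\sigma w_j+(1-\alpha-\sigma)y_j$. Take $g_j=g(Z(x_j))$ (plain) or $g_j=\nabla F(w_j)+g(Z(x_j)-Z(w_j))$ (anchored).
> 4. Let $z_{j+1}$ be the projection of $z_j-\eta g_j$ onto the unit ball, and put $y_{j+1}=x_j+\alpha(z_{j+1}-z_j)$.
> 5. After $K$ iterations return the mean $\bar y$ of $y_0,\dots,y_{K-1}$.

A plain stage costs $K$ steps, and an anchored stage at most $2K+\ell$.

### 5.2 *Convergence*

Let $u$ minimize $F$ on the unit ball, and put $\Delta(y)=F(y)-F(u)$.

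**LEMMA 5.1** *Suppose $\mathbb E\Delta(y_0)\le\delta\le1$. With suitable parameters, a stage achieves $\mathbb E\Delta(\bar y)\le\delta/2$ within*

$$C\Big(\sqrt{L/\delta}+\frac1{r\delta^2}\Big)\ \text{ steps (plain)},\qquad \frac Cr\Big(\sqrt{mL/\delta}+m\Big)\ \text{ steps (anchored)}.$$

*Proof* Assume $\alpha\le1/2$ and $L\alpha\eta\le1/2$. All iterates then lie in the unit ball. Put $d_j=z_{j+1}-z_j$ and $\xi_j=g_j-\nabla F(x_j)$. Smoothness and the projection inequality give

$$F(y_{j+1})\le F(x_j)+\alpha\nabla F(x_j)^\top d_j+\tfrac12L\alpha^2\|d_j\|^2,$$

$$2\eta\,g_j^\top(z_{j+1}-u)\le\|z_j-u\|^2-\|z_{j+1}-u\|^2-\|d_j\|^2 .$$

We combine these with $-\xi_j^\top d_j-\|d_j\|^2/(4\eta)\le\eta\|\xi_j\|^2$ and take the expectation $\mathbb E_j$ given the past. Since $\mathbb E_j\xi_j=0$,

$$\mathbb E_jF(y_{j+1})\le F(x_j)+\alpha\nabla F(x_j)^\top(u-z_j)+\frac\alpha{2\eta}\big(\|z_j-u\|^2-\mathbb E_j\|z_{j+1}-u\|^2\big)+\alpha\eta\,\mathbb E_j\|\xi_j\|^2 .$$

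The first two terms on the right are the linearization of $F$ at $x_j$, evaluated at $\alpha u+\sigma w_j+(1-\alpha-\sigma)y_j$. By convexity their sum is at most

$$\alpha F(u)+\sigma F(w_j)-\sigma D_F(w_j,x_j)+(1-\alpha-\sigma)F(y_j).$$

Convexity also gives $\sum_{j<K}\Delta(w_j)\le\ell\Delta(y_0)+\sum_{j<K}\Delta(y_j)$. Summing over $j$ and using $\|z_0-u\|\le2$, we obtain

$$\alpha K\,\mathbb E\Delta(\bar y)\le(1+\sigma\ell)\delta+\frac{2\alpha}\eta+\sum_{j<K}\mathbb E\big[\alpha\eta\|\xi_j\|^2-\sigma D_F(w_j,x_j)\big]. \tag{18}$$

In the plain version, $\mathbb E\|\xi_j\|^2\le1/r$ by (17). Take $\alpha=8/K$ and $\eta=\min\{K/(16L),r\delta/8\}$. Then (18) gives

$$\mathbb E\Delta(\bar y)\le\frac\delta4+\max\Big\{\frac{32L}{K^2},\frac{16}{r\delta K}\Big\}.$$

It suffices to have $K\ge\max\{16,\sqrt{128L/\delta},64/(r\delta^2)\}$. Since $L\ge1$, this proves the first estimate.

In the anchored version take $\eta=1/(4L\alpha)$. By (16) and (17), $\mathbb E_j\|\xi_j\|^2\le(2L/r)D_F(w_j,x_j)$, so the sum in (18) is nonpositive. Put $\rho=1+\sigma\ell\le2m/r^2$ and $\alpha=4\rho/K$. Then

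$$\mathbb E\Delta(\bar y)\le\frac\delta4+\frac{32\rho L}{K^2},$$

and it suffices to have $K\ge\max\{8\rho,\sqrt{128\rho L/\delta}\}$. This proves the second estimate. □

*Proof of the upper bound in Theorem 2.2.* Start at $0$, where $\Delta\le1$. Run stages with $\delta=1,\frac12,\frac14,\dots$ as long as $\delta>\epsilon/8$. Use the plain version for $\delta\ge m^{-1/2}$ and the anchored version otherwise. The final point satisfies $\mathbb E\Delta\le\epsilon/8$. By Markov's inequality and $f\le F\le f+\epsilon/2$, the method is $\epsilon$-accurate.

If $\epsilon\ge8m^{-1/2}$, all stages are plain. They cost $O(\sqrt{\log m}/\epsilon+1/(r\epsilon^2))$ steps in total, and in this range $1/\epsilon+1/(r\epsilon^2)\le2\sqrt m/(r\epsilon)$.

If $\epsilon<8m^{-1/2}$, the plain stages cost $O(\sqrt{\log m}/\epsilon+m/r)$ steps. In an anchored stage $m\le\sqrt m/\delta$, so the anchored stages cost $O(\sqrt{m\log m}/(r\epsilon))$ steps. The latter bound dominates the former, and in this range $\sqrt m/(r\epsilon)\le8/(r\epsilon^2)$.

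In both cases the cost is at most $C\sqrt{\log m}$ times the smaller of the first two terms of $\Phi$.

Finally, $O(m^2/r^2)$ steps determine $\mathcal A$ completely, after which (1) can be solved without further queries. For $r\ge2$, divide the coordinates into groups of size at most $\lfloor r/2\rfloor$ and query each pair of groups. For $r=1$, query the coordinate vectors and their pairwise sums. We use whichever of the two methods is cheaper. □

## 6 Conclusion

We have determined, up to a factor $O(\sqrt{\log m})$, the worst case number of steps for affine eigenvalue optimization with tangent programs of order $r\le\sqrt m$. No selection of columns, aggregation rule or search in the revealed directions can beat the lower bound, for linear or bilinear matrix inequalities. Under a spectral norm bound and for large $m$, enlarging the tangent program gives deterministic methods no improvement in the order of the worst case cost. With sampled columns, it gains a factor of about $r$, up to $r=1/\epsilon$.

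These results count information and not arithmetic. The hard operators (13) have a maximum eigenvalue of high multiplicity at the solution. They are therefore compatible with the fast rates known for low multiplicity [9], and we do not claim that they arise from feedback design. The upper bound is proved for affine operators only. The exact complexity for $r>\sqrt m$, and the additional cost of nonconvexity, remain open.

## References

[1] Z. Allen-Zhu, *Katyusha: the first direct acceleration of stochastic gradient methods*, J. Mach. Learn. Res., 18 (2018).

[2] A. d'Aspremont and N. El Karoui, *A stochastic smoothing algorithm for semidefinite programming*, SIAM J. Optim., 24 (2014).

[3] M. Baes, M. Bürgisser, and A. Nemirovski, *A randomized mirror-prox method for solving structured large-scale matrix saddle-point problems*, SIAM J. Optim., 23 (2013).

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.

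[5] Y. Carmon, Y. Jin, A. Sidford, and K. Tian, *Variance reduction for matrix games*, NeurIPS, 2019.

[6] J. Cullum, W. Donath, and P. Wolfe, *The minimization of certain nondifferentiable sums of eigenvalues of symmetric matrices*, Math. Programming Stud., 3 (1975), pp. 35–55.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[8] P. Diaconis and S. N. Evans, *Linear functionals of eigenvalues of random matrices*, Trans. Amer. Math. Soc., 353 (2001).

[9] L. Ding and B. Grimmer, *Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates*, SIAM J. Optim., 33 (2023).

[10] R. M. Dudley, *Central limit theorems for empirical measures*, Ann. Probab., 6 (1978).

[11] C. Helmberg and F. Rendl, *A spectral bundle method for semidefinite programming*, SIAM J. Optim., 10 (2000), pp. 673–696.

[12] G. Lan, *An optimal method for stochastic composite optimization*, Math. Program., 133 (2012).

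[13] R. A. Meyer, W. Swartworth, and D. P. Woodruff, *Understanding the Kronecker matrix-vector complexity of linear algebra*, arXiv:2502.08029, 2025.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] Yu. Nesterov, *Smoothing technique and its applications in semidefinite optimization*, Math. Program., 110 (2007).

[16] F. Oustry, *A second-order bundle method to minimize the maximum eigenvalue function*, Math. Program., 89 (2000), pp. 1–33.

[17] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021).

[18] J. B. Thevenet, D. Noll, and P. Apkarian, *Nonsmooth methods for large bilinear matrix inequalities: Applications to feedback control*, manuscript.

[19] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968).

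[20] J. Watrous, *The Theory of Quantum Information*, Cambridge University Press, 2018.

[21] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NIPS, 2016.

[22] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
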